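# Knowing When to Give Up on Independent Tasks Is EXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Goal-oriented MDPs with unavoidable dead ends can be solved under an infinite dead-end penalty (iSSPUDE), or under a finite penalty $D$ that the agent may also pay in order to give up (fSSPUDE). The finite penalty is regarded as the computationally cheaper choice. We compare the two on MDPs given as a list of $n$ independent tasks with positive action costs, which may be interleaved and must all be completed. On these MDPs, iSSPUDE is solvable in polynomial time. In contrast, deciding whether an fSSPUDE agent can do better than giving up at once is EXPTIME-complete. This holds even if every task is a Markov chain with a constant number of states, every action costs 1, and $D$ is polynomial in $n$. Exact deterministic solvers unconditionally need time $2^{\Omega(n)}$ in the worst case. Yet on the same instances, raising $D$ by a factor of $1+1/n$ makes a polynomial-time index rule optimal. We also show that approximating the optimal cost to within some inverse-polynomial relative error is PSPACE-hard, while a factor of $e/(e-1)$ is achievable in polynomial time.

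## 1 Introduction

Stochastic Shortest Path (SSP) MDPs [Bertsekas, 1995] model an agent that must reach a goal at least expected cost and can always do so. Kolobov, Mausam and Weld [2012] extended this model to problems in which failure cannot be ruled out. In their class iSSPUDE, the agent maximizes its chance of success and breaks ties by the expected cost of successful trajectories. In their class fSSPUDE, failure costs $D$, and the agent may stop at any time by paying this amount.

Their analysis favors the finite penalty. An SSP solver handles it by capping each Bellman backup at $D$, and in their experiments this was at least an order of magnitude faster than solving iSSPUDE. They asked whether iSSPUDE is fundamentally the harder class.

A comparison over the full state space, however, does not reveal which criterion lets a solver exploit structure. Consider the simplest structure of all. The organizer of a festival needs a permit, a sponsor, and a venue. Each is pursued in a separate negotiation, every round of which costs money and brings good or bad news. The negotiations do not affect one another, and if any of them collapses, the festival is off. The organizer decides only which negotiation to continue and when to cancel the event.

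Under the infinite penalty, such tasks can be solved one at a time. If $D$ is so large that canceling is never worthwhile, the tasks can be scheduled by an index rule of the kind introduced by Gittins [1979]. One might expect the option of canceling to call for a modest correction to this rule. We show instead that it makes the problem as hard as general propositional probabilistic planning.

Earlier hardness results rely on features that our problem lacks. The EXPTIME-completeness of probabilistic planning [Littman, 1997] uses actions that read several state variables. The PSPACE-hardness of restless bandits [Papadimitriou and Tsitsiklis, 1999] uses components that change while unattended. The NP-hardness of Pandora's box with optional inspection [Fu et al., 2023] uses a choice of actions within each component. Our hard instances consist of independent chains that offer no choice of action and stand still when left alone.

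The paper has three contributions:

1. We prove that fSSPUDE on independent tasks is EXPTIME-complete and needs exponential time, even for constant-size, unit-cost Markov chains and polynomial $D$. For constant-size tasks, enumerating the joint state space is therefore optimal up to the constant in the exponent.
2. We identify giving up as the source of this hardness. iSSPUDE is polynomial for arbitrary tasks, and fSSPUDE is polynomial for chains once $D$ is large enough. Hardness sets in within a factor of $1+1/n$ of that threshold, and a variant of the construction has no dead ends at all.
3. We rule out a fully polynomial approximation scheme unless P = PSPACE, and give a simple $e/(e-1)$-approximation.

The polynomial-time results follow quickly from known ideas. The lower bounds are the substance of the paper.

## 2 Background and Preliminaries

**Goal-Oriented MDPs.** We consider finite MDPs with states $\mathcal S$, transition function $\mathcal T$, cost function $\mathcal C$, an absorbing goal, and an initial state $s_0$. All numbers are rational and written in binary, and all actions outside the goal have positive cost. Let $P^*(s)$ be the largest probability of reaching the goal from $s$. A state is a *dead end* if $P^*(s)=0$ and *live* otherwise.

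**The Infinite Penalty.** Solving an iSSPUDE MDP means minimizing the expected cost conditional on success, among the policies that attain $P^*$. The minimum is denoted $[J^*|P^*]$. Let $M^{P^*}$ be the MDP obtained by keeping the live states and the $P^*$-greedy actions, with transition probabilities $\mathcal T(s,a,s')P^*(s')/P^*(s)$. This MDP is an SSP, its optimal cost is $[J^*|P^*]$, and its optimal policies are iSSPUDE-optimal [Kolobov et al., 2012, Theorems 4–6].

**The Finite Penalty.** An fSSPUDE MDP is equivalent to the SSP with an extra action, *giving up*, that ends the process at cost $D$ [Kolobov et al., 2012, Theorem 3]. We write $J^*$ for its optimal cost and mostly work with the *gain* $U=D-J^*$. The gain equals $D$ at the goal and $0$ at dead ends. At the remaining states it is the unique solution of

$$U(s)=\max\Big\{0,\ \max_a\Big[-\mathcal C(s,a)+\sum_{s'}\mathcal T(s,a,s')U(s')\Big]\Big\}.\tag{1}$$

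We call the bracketed expression the gain of action $a$. The right-hand side of (1) is monotone in $U$, and Value Iteration converges from any starting point. Hence a function with the same boundary values that satisfies (1) with "$\ge$" in place of "$=$" is an upper bound on $U$.

**Index Rules.** We use the following theorem of Dumitriu et al. [2003]. Take finitely many finite Markov chains with positive step costs, each with a target reachable from all of its states. One chain is advanced at a time, until some chain hits its target. Then every state has a *grade*, computable in polynomial time from its own chain, such that always advancing a chain of least grade minimizes the expected cost.

**Verifiers.** A *verifier* is a Turing machine that halts on all runs and reads two bits at each step. One is a fresh fair coin, and the other is chosen by a prover who has seen all earlier coins. We need two classical facts about a language $\mathcal L$ and an input $w$.

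- **(V1)** If $\mathcal L\in\mathrm{DTIME}(2^{O(|w|)})$, it has a verifier using space $O(|w|)$ and time $2^{O(|w|)}$ such that $w\in\mathcal L$ exactly when some prover is accepted on every coin sequence. This is the characterization of alternating linear space [Chandra et al., 1981], with coins making the universal choices.
- **(V2)** If $\mathcal L\in\mathrm{PSPACE}$, it has a polynomial-time verifier that accepts some prover with probability at least $2/3$ if $w\in\mathcal L$, and accepts every prover with probability at most $1/3$ otherwise [Shamir, 1992].

## 3 MDPs with Independent Tasks

A *task* is an explicitly listed goal-oriented MDP. Its dead ends can be found by graph search, so we merge them into one absorbing state. A task is a *chain* if it has one action per state.

**Definition** The *product* of tasks $M_1,\dots,M_n$ has state space $\mathcal S_1\times\dots\times\mathcal S_n$. An action selects a task that is not at its goal and executes one of its actions, at that action's cost, leaving the other tasks unchanged. Initially every task is in its initial state. The goal is reached when every task is at its goal.

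A joint state is live exactly when all its components are. Throughout the paper, the input to an algorithm is the list of tasks and the penalty, not the joint state space.

Related models are common. De Reyck and Leus [2008] schedule research activities that must all succeed, subject to precedence constraints. Closest in spirit to our construction is the model of Klabjan et al. [2014], in which an agent pays to learn independent attributes of an object before accepting or rejecting it. They characterize optimal policies in special cases. Chawla et al. [2024] give approximation guarantees for selecting among alternatives whose values are sums of separately inspected components. We are not aware of an earlier PSPACE or EXPTIME lower bound for products of chains.

## 4 The Case of an Infinite or Large Penalty

Under the infinite penalty, the tasks do not interact. The reason is the one behind multiplicative and additive pattern databases [Klößner et al., 2021, Klößner and Hoffmann, 2021].

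**Theorem 1.** *At every live state of a product of tasks,*
$$P^*(s)=\prod_iP_i^*(s_i),\qquad [J^*|P^*](s)=\sum_i[J_i^*|P_i^*](s_i).$$
*Running iSSPUDE-optimal policies of the tasks one after another is optimal, so iSSPUDE is solvable in polynomial time.*

*Proof.* The function $\prod_iP_i^*$ is nonnegative, equals 1 at the goal, and does not increase in expectation under any action. It therefore bounds $P^*$ from above, and sequential execution attains it.

At a live state, the factors of the unselected tasks cancel, both in the test for a greedy action and in the ratio $P^*(s')/P^*(s)$. Thus $M^{P^*}$ is the product of the SSPs $M_i^{P_i^*}$. The sum of their optimal costs satisfies its Bellman equation, and every locally optimal action attains the minimum. Each task can be solved with two linear programs. □

Now suppose that all tasks are chains. Call a policy *persistent* if it never gives up at a live state. All persistent policies succeed with probability $P^*(s)$. They differ in how much they spend before discovering a failure, a cost that finite penalties count and iSSPUDE ignores (see also [Trevizan et al., 2017]). Let $\bar C(s)$ be the least expected action cost that a persistent policy incurs until it reaches the goal or a dead end, and put

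$$D_0=\max_{s\text{ live}}\ \bar C(s)/P^*(s).$$

**Theorem 2.** *For a product of chains with $D\ge D_0$, an fSSPUDE-optimal action at any given state can be found in polynomial time.*

*Proof.* Every action preserves $P^*$ in expectation, and $DP^*-\bar C\ge0$. Hence $DP^*-\bar C$ solves (1), and it suffices to find a persistent policy attaining $\bar C$.

Call a local state *safe* if $P_i^*=1$ there. Steps from safe states must all be paid for in case of success, and they reveal nothing about other tasks. They can therefore be postponed until every task is safe. So we may treat safe states as goals. Let $C'$ be the analogue of $\bar C$ after this change, and assume that some live local state is unsafe, since otherwise there is nothing to do.

Make each chain's dead end its target, and give each safe state an artificial step of cost $H$ to the target. Let $p<1$ be the largest success probability of an unsafe local state. Let $C_{\max}$ be the sum, over the original chains, of their largest expected costs to absorption. Choose $H=1+C_{\max}/(1-p)$.

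The function $C'+HP^*$ equals $H$ when all tasks are safe and is less than $H$ elsewhere. It thus satisfies the Bellman equation for hitting a target, and artificial steps are strictly suboptimal until all tasks are safe. Consequently, advancing a chain of least grade attains $C'$. □

## 5 The Case of a General Finite Penalty

Neither theorem extends to smaller penalties.

**Theorem 3.** *For fSSPUDE MDPs given as products of $n$ tasks, deciding whether $J^*(s_0)<D$ is EXPTIME-complete, and finding an optimal action at $s_0$ is EXPTIME-hard. Hardness holds under all of the following restrictions at once:*

- *every task is a chain whose number of states is bounded by an absolute constant;*
- *every action costs 1, and $D$ is an integer bounded by a polynomial in $n$;*
- *$D_0\le(1+1/n)D$.*

*Moreover, for some $\gamma>0$, no deterministic algorithm solves either problem on these instances in time $2^{\gamma n}$ times a polynomial in the input length.*

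The proof has two stages. We first establish hardness for chains that are explicitly coupled through their rewards. We then show that independent tasks with the option of giving up can reproduce any such coupling exactly.

### 5.1 Chains with Coupled Rewards

**Definition** A *$k$-local stopping problem* consists of:

- Markov chains $i=1,\dots,n$ with transition matrices $p_i$ and state sets $X_i$, each equal to $\{0,1\}$ or $\{0,1\}^2$;
- rewards $R_i(x)\in[-1,1]$ that depend only on the coordinates in a set $N_i\ni i$, where $|N_i|\le k$ and each coordinate lies in at most $k$ of these sets;
- an initial joint state $x^0$ and a discount $\beta=1-\eta$, with $0<\eta\le1/2$.

At each move, the agent either stops or advances some chain $i$ and collects $\eta R_i(x)$. The value $v$ is the unique solution of

$$v(x)=\max\{0,\max_iQ_i(x)\},\qquad Q_i(x)=\eta R_i(x)+\beta\sum_yp_i(x_i,y)\,v(x[i\leftarrow y]).\tag{2}$$

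**Theorem 4.** *There is an absolute constant $k$ with the following property. For $\mathcal L$ as in (V1) or (V2), an input $w$ can be mapped in polynomial time to a $k$-local stopping problem such that:*

- *$Q_i(x^0)<0$ for all $i\ne1$;*
- *$Q_1(x^0)>0$ if $w\in\mathcal L$, and $Q_1(x^0)<0$ otherwise.*

*In case (V1), $n=O(|w|)$ and $\eta=1/2$. In case (V2), $1/\eta$ is an integer of at most $20n^2$, and $Q_1(x^0)\ge\eta^2/8$ if $w\in\mathcal L$.*

*Proof.* Take a verifier with space bound $S\ge|w|$. Encode its configurations with $O(S)$ bits, including flags *start*, *halt*, and *accept*, where *start* is set only in the initial configuration. One step is computed by a circuit of size $O(S)$ with fan-in and fan-out at most 2. Its inputs are the configuration, the prover's bit, and the coin, and its outputs are distinct gates.

**The chains.** A *toggle* is a two-state chain that flips when advanced. We use one toggle for each configuration bit, each gate, and the prover's bit, and a further toggle called *claim*. The coin is a chain with a parity bit and a value bit. Advancing it flips the parity and redraws the value uniformly.

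A step of the verifier is simulated in $M=O(S)$ stages, sequenced by additional toggles $b_1,\dots,b_M$. Stage 1 is *active* if $b_1=b_M$, and stage $j>1$ is active if $b_j\ne b_{j-1}$. In $x^0$, the configuration is the initial one and all other bits are 0. Thus only stage 1 is active, and flipping the active stage's toggle passes control to the next stage, cyclically. Chain 1 is $b_1$.

The following moves are *legal* while the indicated stage is active.

| Stage $j$ | Legal work | Flipping $b_j$ is legal if |
|---|---|---|
| 1 | flip *claim*, if it is 0 and *accept* is 1 | *halt* is 0 |
| 2 | flip the prover's bit, if it is 1 | the prover's bit is 0 |
| 3 | flip the prover's bit, if it is 0 | always |
| 4 | advance the coin, if its parity equals $b_4$ | its parity differs from $b_4$ |
| one per gate, in topological order | flip the gate, if it disagrees with its inputs | it agrees |
| then one per configuration bit | flip the bit, if it differs from its output gate | they are equal |

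A legal play simulates the verifier, using between $M$ and $2M$ moves per step. The agent's only freedom is to choose the prover's bits and to stop. After rejection no move is legal. After acceptance the only legal move is a single claim.

**The rewards.** Let $R_i(x)=-1$ for an illegal move and $R_i(x)=\eta$ for a legal claim. All other legal moves have $R_i(x)=\eta^2/2$, except that $\eta/2$ is subtracted when $b_1$ is flipped with *start* equal to 1. These rewards are $k$-local for an absolute constant $k$.

Since all rewards are at most $\eta$, we have $v\le\eta$. An illegal move therefore has $Q_i\le-\eta+\beta\eta<0$ and is never optimal. At $x^0$, only advancing chain 1 is legal.

A play that stops after $\tau\ge1$ legal moves, none of them a claim, earns

$$\eta\Big(-\frac\eta2+\frac{\eta^2}2\sum_{t<\tau}\beta^t\Big)=-\frac{\eta^2}2\beta^\tau .$$

A claim at that point adds $\eta^2\beta^\tau$. Hence

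$$Q_1(x^0)=\frac{\eta^2}{2}\max\mathbb E[\pm\beta^\tau],$$

where the maximum is over deterministic legal strategies that make the first move, and the sign is positive exactly on plays that end with a claim. Each such strategy defines a prover, which we extend arbitrarily after the strategy stops.

**Case (V1).** Let $T=2^{\Theta(|w|)}$ bound the verifier's running time. Before applying the construction, modify the verifier to idle for $T^2$ steps before accepting. This takes $O(|w|)$ extra space, so $M$ and $n$ are $O(|w|)$. We may take $T>2M+1$. Set $\eta=1/2$.

If $w\in\mathcal L$, some strategy always claims, so $Q_1(x^0)>0$. Otherwise every prover is rejected within $T$ steps with probability at least $2^{-T}$. On that event there is no claim and $\tau\le2MT$, whereas any claim has $\tau\ge T^2$. Thus

$$\mathbb E[\pm\beta^\tau]\le2^{-T^2}-2^{-(2M+1)T}<0.$$

**Case (V2).** Let $T$ be the polynomial time bound, and pad the configuration so that $n\ge T$. Set $\eta=1/(20MT)$. Then $0.9\le\beta^\tau\le1$ on every play. If $w\in\mathcal L$, some strategy has $\mathbb E[\pm\beta^\tau]\ge0.9\cdot\frac23-\frac13>\frac14$. Otherwise every strategy has $\mathbb E[\pm\beta^\tau]\le\frac13-0.9\cdot\frac23<0$. □

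### 5.2 Removing the Coupling

Fix a $k$-local stopping problem. We build one task for each of its $n$ chains, and one more task, the *gamble*.

Task $j$ begins with a cheap *probing* phase that imitates chain $j$. Probing ends at a random time by revealing a label with a random sign, and the task then runs a series of *tests*. The label affects the costs of the tests, and a positive sign is good news. We arrange for an optimal agent to probe until it sees one sign, take the gamble if the sign is positive, and give up otherwise. The value of a positive sign from task $i$ will depend slightly on the states of the other tasks, and this dependence will be exactly $R_i$.

**Labels.** A label of task $j$ is a pair $\omega_j=(y_j,\varepsilon_j)\in X_j\times\{\pm1\}$. Define the stochastic matrix

$$\mu_j=\eta(I-\beta p_j)^{-1},\qquad\text{so that}\qquad\mu_j=\eta I+\beta p_j\mu_j.\tag{3}$$

Its inverse $(I-\beta p_j)/\eta$ has absolute row sums at most $2/\eta$. Let $h_i$ be the result of applying $\mu_j^{-1}$ to $R_i$ in every coordinate $j\in N_i\setminus\{i\}$. Then $|h_i|\le(2/\eta)^k$, and

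$$\mathbb E\,h_i(y)=R_i(x)\quad\text{if }y_i=x_i\text{ and the other }y_j\sim\mu_j(x_j,\cdot)\text{ are independent}.\tag{4}$$

Put

$$\delta=\frac{(\eta/2)^k}{100n},\qquad f(\omega)=\sum_{i=1}^n\varepsilon_i\big(1+\delta h_i(y)\big).$$

Each summand is a nonzero function of at most $3k$ bits, bounded by 2 in absolute value. Expand each summand in parity functions, drop the zero terms, and absorb the sign of each coefficient into one of the term's factors. This gives

$$f(\omega)=\sum_t a_t\chi_t(\omega),\qquad\chi_t(\omega)=\prod_{j\in I_t}\chi_{t,j}(\omega_j),$$

where $0<a_t\le2$ and each $\chi_{t,j}$ takes values in $\{\pm1\}$. Summand $i$ contributes between 1 and $8^k$ terms, all with $I_t=N_i$.

**Tests.** The *rate* of an action is its cost divided by its probability of leading to the dead end. We now choose rates so that the expected cost of the tests encodes $f$.

A *slot* is a pair $(t,\zeta)$, where $\zeta\in\{\pm1\}^{I_t}$ and $\prod_j\zeta_j=-1$. It contains one test for each task $j\in I_t$. Number the slots $\ell=1,\dots,L$. Then $n\le L\le16^kn$, and each task occurs in between 1 and $k16^k$ slots. Set

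$$\varphi=\frac1{2kL},\qquad\rho=1-\varphi,\qquad\alpha=\frac{\varphi^k}{16}.$$

Every test fails with probability $\varphi$. Let $B_\ell$ be the probability that all tests in the slots before $\ell$ succeed, and $B$ the probability that all tests succeed. There are at most $kL$ tests, so $B_\ell\ge B\ge1/2$.

For slot $\ell=(t,\zeta)$, define

$$\Delta_\ell=\frac{2\alpha a_t}{B_\ell\,\varphi^{|I_t|}}\in(0,1/2].$$

The test of task $j$ in this slot is *early* if $\zeta_j\chi_{t,j}(\omega_j)=-1$, and *late* otherwise. An early test has rate $\ell$, and a late test has rate $\ell+\Delta_\ell$. The cost of a test is $\varphi$ times its rate, so it depends only on the label of its own task.

**Lemma 1.** *There is a number $C_0\in[0,L+1]$, computable in polynomial time, such that for all labels $\omega$, running the tests in order of rate until one fails has expected cost $C_0-\alpha f(\omega)$.*

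*Proof.* The slots are run in order. Suppose slot $\ell=(t,\zeta)$ has $d=|I_t|$ tests, and let $E$ be the set of early ones. The slot contributes

$$B_\ell\big[\ell(1-\rho^d)+\Delta_\ell(\rho^{|E|}-\rho^d)\big].$$

The only part depending on $\omega$ is $B_\ell\Delta_\ell\rho^{|E|}=2\alpha a_t\varphi^{-d}\rho^{|E|}$. As $\zeta$ varies with $t$ fixed, $E$ ranges once over each subset of $I_t$ with $(-1)^{|E|}=-\chi_t(\omega)$. By the binomial theorem,

$$\sum_\zeta\rho^{|E|}=\tfrac12\big[(1+\rho)^d-\chi_t(\omega)\varphi^d\big].$$

So term $t$ contributes an explicit constant minus $\alpha a_t\chi_t(\omega)$, which proves the formula. The total is the expected rate of the first failing test, counted as 0 if none fails, so it lies in $[0,L+1]$. Since $f$ averages to 0 over the signs, $C_0$ lies in this interval too. □

**The tasks.** Define the following parameters, in order:

$$D=4(L+1),\qquad A=1+DB-C_0,\qquad G=\frac A\alpha,\qquad q=\frac{\alpha\varphi}{200nD},\qquad\lambda=1-q,$$

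$$c=\frac{1+qG}2,\qquad u=\frac qc,\qquad\sigma=\frac u{\lambda^n\alpha},\qquad K=\sigma(\lambda^nA-1).$$

We have $L+2\le A\le2D$ and $q\le u\le2q$. Substitution gives

$$G\ge n+2,\qquad qG\le\frac1{200n},\qquad\lambda^n\ge0.99,\qquad\sigma D<\varphi,\qquad K\ge\sigma\ge q.\tag{5}$$

Task $j$ has a probing state for every $y\in X_j$ and starts in $x_j^0$. A probe from $y$ costs $\eta q$ and has these outcomes:

- with probability $\beta$, the task moves to a probing state drawn from $p_j(y,\cdot)$;
- with probability $\eta q$, it moves to its dead end;
- with probability $\eta\lambda/2$ for each sign $\varepsilon$, it receives the label $(y,\varepsilon)$.

A labeled task runs its tests in slot order, remembering its label. A failed test leads to the dead end, and passing the last test leads to the goal. Thus task $j$ is a chain with at most $6+8k16^k$ states. Probes have rate 1, so rates never decrease along the task.

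The gamble has a single action of cost $K$. It reaches its goal with probability $\sigma$ and its dead end otherwise.

### 5.3 Optimal Behavior

Call a joint state $z$ a *survey state* if it is live and neither the gamble nor any test has been executed. Let $\nu(z)$ be the number of labeled tasks and $m(z)$ the sum of their signs.

Let $\bar f(z)$ be the expectation of $f$ when every unlabeled task $j$ independently receives a uniform sign and a state drawn from $\mu_j(z_j,\cdot)$. By (3), this is the distribution of the task's eventual label, given that it survives probing. It survives with probability $\lambda$. Define

$$F(z)=\lambda^{-\nu(z)}\big(G+\bar f(z)\big)-G.$$

We begin with what happens after the gamble. The argument is the classical ratio rule for sequential testing [Mitten, 1960], with costs amortized as in Weber [1992].

**Lemma 2.** *Once the gamble has succeeded, it is optimal to be persistent and always take an action of least rate. At a survey state $z$, the gain of the gamble is $uF(z)$.*

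*Proof.* Consider a live state at which the gamble has succeeded, and sample every task's remaining trajectory in advance. Let $Z$ be the least rate of a failing action in these trajectories, with $Z=0$ if none fails.

The cost of an action is its rate times its failure probability. Hence the expected action cost of a persistent policy equals the expected rate of the first failure it encounters, again counted as 0 on success. This is at least $\mathbb EZ$. Rates never decrease along a task, so the least-rate policy attains equality. Its gain is

$$DP^*-\mathbb EZ\ \ge\ D\lambda^nB-(L+1)\ >\ 0.$$

This holds at every such state, so giving up is never optimal there. The first claim follows.

Write $z^+$ for the state $z$ after a successful gamble, and let $\nu=\nu(z)$. With probability $1-\lambda^{n-\nu}$ some probe fails, and then $Z=1$. Otherwise Lemma 1 applies. Therefore

$$U(z^+)=-(1-\lambda^{n-\nu})+\lambda^{n-\nu}\big(DB-C_0+\alpha\bar f(z)\big)=-1+\lambda^{n-\nu}\big(A+\alpha\bar f(z)\big).$$

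The gain of the gamble is $-K+\sigma U(z^+)=\sigma\lambda^n\alpha F(z)=uF(z)$. □

Before the gamble, success has probability at most $\sigma$, so $U\le\sigma D<\varphi$. Every test costs at least $\varphi$, and running one is therefore strictly worse than giving up. Since a probe costs $\eta q=u\eta c$, the function $W=U/u$ satisfies

$$W(z)=\max\Big\{0,\ F(z),\ \max_{i\text{ unlabeled}}\big[-\eta c+(\mathsf P_iW)(z)\big]\Big\}\tag{6}$$

on survey states. Here $\mathsf P_i$ denotes expectation after a probe of task $i$, with dead ends contributing 0. The right-hand side of (6) is monotone and is a contraction with factor $1-\eta q$.

The next lemma shows that further information is not worth buying once the signs lean in either direction.

**Lemma 3.** *If $m(z)\ge1$, then $W(z)=F(z)$. If $m(z)\le-1$, then $W(z)=0$.*

*Proof.* Unlabeled tasks contribute 0 to $\bar f$, so the choice of $\delta$ gives $|\bar f-m|\le1/100$. Also $\lambda^{-\nu}-1\le2nq$ and $|\bar f|\le G$. By (5),

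$$|F(z)-m(z)|\le4nqG+\tfrac1{100}<\tfrac1{20}.\tag{7}$$

Receiving a label has probability $\eta\lambda$ and multiplies $\lambda^{-\nu}$ by $1/\lambda$. Together with (3), this gives $\mathsf P_i(F+G)=F+G$. As $\mathsf P_iG=(1-\eta q)G$, we obtain

$$\mathsf P_iF=F+\eta qG.\tag{8}$$

Define $\Phi(z)$ to be $F(z)$ if $m(z)\ge1$, to be $1/20$ if $m(z)=0$, and to be 0 if $m(z)\le-1$. By (7), $\Phi\ge\max\{0,F\}$. We check that $\mathsf P_i\Phi\le\Phi+\eta/2$ in each case.

- If $m\ge1$, then $\Phi$ and $F$ differ at a live successor only if it has $m=0$. This has probability at most $\eta/2$, and the difference is at most $1/10$. By (8), $\mathsf P_i\Phi\le F+\eta qG+\eta/20$.
- If $m\le-1$, then $\mathsf P_i\Phi\le\eta/40$.
- If $m=0$, then $\mathsf P_i\Phi\le\frac\beta{20}+\frac\eta2\cdot\frac{21}{20}=\frac1{20}+\frac{19}{40}\eta$.

Since $c\ge1/2$, the function $\Phi$ satisfies (6) with "$\ge$". Hence $\max\{0,F\}\le W\le\Phi$, and these bounds coincide when $m\ne0$. □

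We can now recover the stopping problem. Identify each of its joint states $x$ with the corresponding survey state in which no task is labeled.

**Theorem 5.** *Let $\kappa=u\delta/2$. At every such state $x$,*
$$J^*(x)=D-\kappa\,v(x).$$
*Probing task $i$ has gain $\kappa Q_i(x)$, and the gamble has gain 0. Furthermore, $D_0\le D+1$.*

*Proof.* With no labels, $\bar f(x)=0$ and so $F(x)=0$. Suppose task $i$ is probed. If it receives a negative sign, then $W=0$ by Lemma 3. If it receives a positive sign, then $\bar f=1+\delta R_i(x)$ by (4), and $W=F$ by Lemma 3. The labeled successors thus contribute

$$\frac{\eta\lambda}2\Big[\frac{G+1+\delta R_i(x)}\lambda-G\Big]=\eta c+\frac\delta2\,\eta R_i(x)$$

to $\mathsf P_iW(x)$. The term $\eta c$ cancels the cost of the probe, and (6) becomes

$$W(x)=\max\Big\{0,\ \max_i\Big[\frac\delta2\,\eta R_i(x)+\beta\sum_yp_i(x_i,y)\,W(x[i\leftarrow y])\Big]\Big\}.$$

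This is (2) scaled by $\delta/2$. Uniqueness of its solution proves the statements about gains.

It remains to bound $D_0$. After a successful gamble, $DP^*-\bar C>0$ by the proof of Lemma 2. Let $s$ be a live state before the gamble. Form a survey state $z$ by returning every task that has finished probing to its first test, choosing any label for tasks already at their goal.

For fixed labels, the gain from the tests is obtained from $D$ by composing maps $g\mapsto\rho g-\varphi r$, one for each test, where $r$ is its rate. All intermediate values are at least $DB-(L+1)>0$. Each map is increasing and lowers nonnegative arguments, so omitting tests cannot decrease the result. Thus $U(s^+)\ge U(z^+)$.

Taking the gamble at $s$ and continuing as in Lemma 2 is a persistent policy. By (7),

$$DP^*(s)-\bar C(s)\ \ge\ uF(z)\ \ge\ -u(n+1).$$

Also $P^*(s)\ge\sigma\lambda^nB\ge u/(2\alpha)$ and $\alpha\le1/(32n)$. Hence $\bar C(s)/P^*(s)\le D+2\alpha(n+1)\le D+1$. □

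### 5.4 Assembling the Lower Bound

**Unit Costs.** By (5), the smallest action cost in the construction is $\eta q$. Divide all costs and the penalty by $\eta q$. Then replace each action of cost $a\ge1$ by an action of cost 1 that has the original effect with probability $1/a$ and otherwise does nothing.

This replacement divides the difference between the action's gain and $U(s)$ by $a$. It therefore preserves the solution of (1) and the optimal actions. For the same reason it preserves $\bar C$, and it leaves $P^*$ unchanged. So the ratios $J^*/D$ and $D_0/D$ are as before.

For fixed $k$, both $1/q$ and $D$ are integers polynomial in $n$. If $1/\eta$ is an integer, the new penalty is thus an integer polynomial in $n$ and $1/\eta$. All numbers in the construction are computable in polynomial time.

*Proof of Theorem 3.* For membership in EXPTIME, build the joint state space and solve the resulting SSP by linear programming.

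For hardness, take an EXPTIME-complete language $\mathcal L$ in $\mathrm{DTIME}(2^{O(|w|)})$, which exists by padding. Apply case (V1) of Theorem 4, then Theorem 5, and convert to unit costs. If $w\in\mathcal L$, then $J^*(s_0)<D$, and probing task 1 is the only optimal first action. Otherwise $J^*(s_0)=D$, and probing task 1 is not optimal.

The instance has $n+1=O(|w|)$ constant-size chains, and its penalty is polynomial because $\eta=1/2$. Before rescaling, $D_0\le D+1$ and $D\ge n+1$, which gives the third restriction.

Finally, by the time hierarchy theorem, some language in $\mathrm{DTIME}(2^{O(|w|)})$ cannot be decided in time $O(2^{|w|})$. Our reduction maps it to instances of polynomial length with at most $a|w|$ tasks, for some constant $a$. An algorithm as in the theorem with $\gamma=1/(2a)$ would decide it in time $2^{|w|/2}\,\mathrm{poly}(|w|)$, a contradiction. □

Dead ends themselves are not needed for this result. The cap on costs is enough.

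**Corollary 1.** *Deciding whether $J^*(s_0)<D$ remains EXPTIME-complete for products of constant-size, unit-cost chains that have no dead ends, with $D$ polynomial in $n$.*

*Proof.* In each task, replace the dead end by a *repair* state. Its action costs 1, reaches the task's goal with probability $1/D$, and otherwise does nothing. The old gain function is 0 at every joint state containing a repair state. It still satisfies (1) there, since no action has gain above $-1+(1/D)D=0$. The equations at all other states are unchanged. □

Without the option of giving up, these products are ordinary SSPs, and their optimal cost is the sum of the tasks' costs.

## 6 Limits of Approximation

In the instances of Theorem 3, the advantage over giving up is doubly exponentially small. It is natural to ask whether the difficulty disappears at moderate precision. At inverse-polynomial precision, it does not.

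**Theorem 6.** *There is a constant $a$ such that, for products of $n$ constant-size, unit-cost chains with $D\le n^a$, it is PSPACE-hard to distinguish $J^*(s_0)=D$ from $J^*(s_0)\le(1-n^{-a})D$. In particular, $J^*(s_0)$ has no fully polynomial approximation scheme unless P = PSPACE.*

*Proof.* Apply case (V2) of Theorem 4 and then Theorem 5. If $w\notin\mathcal L$, then $J^*(s_0)=D$. If $w\in\mathcal L$, then

$$1-\frac{J^*(s_0)}D\ \ge\ \frac{\kappa\eta^2}{8D}\ \ge\ \frac{q\delta\eta^2}{16D}.$$

Each of $1/q$, $1/\delta$, $1/\eta$, and $D$ is bounded by a fixed polynomial in $n$. Conversion to unit costs preserves this ratio and keeps the penalty polynomial. □

A constant factor, on the other hand, can be obtained without interleaving the tasks. Let $J_i^*$ be the optimal fSSPUDE cost of task $i$ alone, with the same penalty $D$, and define

$$\hat J(s)=D\Big(1-\prod_i\big(1-J_i^*(s_i)/D\big)\Big).$$

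**Theorem 7.** *For every product of tasks,*
$$\hat J(s)\ \le\ J^*(s)\ \le\ \min\Big\{D,\sum_iJ_i^*(s_i)\Big\}\ \le\ \frac e{e-1}\,\hat J(s).$$
*Thus $\hat J$ is an admissible heuristic, and a policy within a factor of $e/(e-1)$ of optimal can be found in polynomial time.*

*Proof.* Put $U_i=D-J_i^*$. Consider an action of task $i$ with cost $a$, and let $\theta=\prod_{j\ne i}(U_j(s_j)/D)\in[0,1]$. Evaluated against $D-\hat J$, the action has gain

$$-a+\theta\,\mathbb EU_i(s_i')\ \le\ \theta\big(-a+\mathbb EU_i(s_i')\big)\ \le\ \theta U_i(s_i)=D-\hat J(s).$$

So $D-\hat J$ satisfies (1) with "$\ge$", which gives the first inequality.

For the second, run the tasks' own optimal policies in sequence, and give up as soon as one of them fails or gives up. This costs at most $\sum_iJ_i^*(s_i)$. If that sum exceeds $D$, give up immediately instead.

For the third, let $t=\sum_iJ_i^*(s_i)/D$ and use the standard bounds $\hat J(s)/D\ge1-e^{-t}\ge(1-1/e)\min\{1,t\}$. □

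## 7 Conclusion

Over an explicit state space, a finite dead-end penalty is a small change to an SSP. On independent tasks, it changes the complexity of the problem. Both SSP and iSSPUDE decompose into their tasks, whereas fSSPUDE is EXPTIME-complete even for constant-size, unit-cost Markov chains. For this representation, the question of Kolobov et al. [2012] has a negative answer: the finite-penalty class is provably the harder one.

The cause is the option of giving up. It makes the value of information about one task depend on the states of the others, and this dependence can encode arbitrary local rewards. In the worst case, no heuristic or decomposition technique can then spare an exact solver exponential time.

We leave open the gap between Theorems 6 and 7. In particular, we do not know whether the optimal cost can be approximated within $1+\epsilon$ in polynomial time for every fixed $\epsilon>0$.
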